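\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\def\sR{\mathbb R}\def\sC{\mathbb C}\def\sH{\mathbb H}\def\sE{\mathbb E}\def\sP{\mathbb P}
\def\gW{\mathcal W}\def\grad{\mathrm{grad}}\def\Hess{\mathrm{Hess}}\def\Exp{\mathrm{Exp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{A sharp noise threshold for last-iterate privacy of\\ Riemannian gradient descent on hyperbolic space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private Riemannian gradient descent uses a noise variance $\sigma^2$ proportional to the number of steps $T$. In Euclidean space, this dependence on $T$ disappears when the losses are smooth and $\beta$-strongly convex and only the last iterate is released. We determine when the same improvement is possible on a ball in $d$-dimensional hyperbolic space, for full gradients and a small constant stepsize $\eta$. The answer depends on $\Gamma=d\eta\sigma^2/(2\beta)$. For every $\Gamma>1$, every radius and all large $d$, we construct smooth, geodesically strongly convex losses for which the composition bound is tight for the last iterate, up to a constant independent of $d$, for $T$ as large as $e^{cd}$. For $\Gamma<1$, the Euclidean calibration of $\sigma^2$ suffices for all $T$, up to a factor $O(1/(1-\Gamma))$. Both statements concern $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $e^{-cd}\le\delta\le c\epsilon^2$. As a consequence, in high dimension, raising the noise by one percent can turn a private last iterate into one that almost perfectly distinguishes two neighbouring datasets.
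\end{abstract}

\section{Introduction}

A private iterative algorithm is usually charged for every step it takes, even though only its final output is published. Whether this charge is necessary decides how long a model can be trained on a fixed privacy budget.

We study this question for empirical risk minimization on a Riemannian manifold, with objective $F_D(w)=\frac1n\sum_{i=1}^nf(w;z_i)$ for a dataset $D=(z_1,\dots,z_n)$. Han, Mishra, Jawanpuria and Gao \cite{han} proposed to perturb the Riemannian gradient by a Gaussian vector in the tangent space and then follow the exponential map. With full gradients, a constant stepsize, and a projection $\Pi$ that keeps the iterates in a domain $\gW$, the method is
\begin{equation}\label{alg}
w_{t+1}=\Pi\,\Exp_{w_t}\big(-\eta\,\grad F_D(w_t)+\eta\sigma g_t\big),\qquad t=0,\dots,T-1,
\end{equation}
where $g_t$ is a standard Gaussian in the tangent space at $w_t$. For $L_0$-Lipschitz losses, their Theorem~1 uses composition to obtain $(\epsilon,\delta)$-differential privacy from
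\begin{equation}\label{calib}
\sigma^2\ \ge\ C\,\frac{T L_0^2\log(1/\delta)}{n^2\epsilon^2}.
\end{equation}

In Euclidean space, \eqref{calib} is far from necessary. If the losses are $\beta$-strongly convex and $L_1$-smooth, $\eta\le1/L_1$, and only $w_T$ is released, then $T$ can be replaced by $\min\{T,1/(\eta\beta)\}$ \cite{chourasia,at,bok}. This is known as privacy amplification by iteration \cite{fmtt}. The convex utility bounds of \cite{han} differ from their Euclidean versions through a curvature constant $\varsigma$, which tends to $1$ as the domain shrinks. One might therefore expect amplification to carry over to geodesically strongly convex losses, at least on small domains.

\paragraph{Contributions.}
We show that this expectation is false, and we locate the point where it fails. On the hyperbolic space $\sH^d$ of curvature $-1$, define the \emph{noise ratio}
\[
\Gamma=\frac{d\eta\sigma^2}{2\beta}.
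\]
Our main result, Theorem~\ref{thm:lower}, is a lower bound. For every $\Gamma>1$, every ball however small, and all large $d$, there are smooth, geodesically strongly convex losses for which \eqref{calib} is \emph{necessary} for the last iterate, up to a constant, for exponentially many steps. The constant, the condition number and $\eta\beta$ do not depend on $d$. In Euclidean space, losses with the same parameters would be charged for $O(1)$ steps. Theorem~\ref{thm:upper} shows that the value $1$ is sharp: for $\Gamma<1$ and small stepsizes, $T$ can be replaced by $1/((1-\Gamma)\eta\beta)$. Table~\ref{tab} summarizes the results and their ranges. Together they imply that last-iterate privacy is not monotone in the noise level (Section~\ref{sec:app}).

\begin{table}[t]
\centering\small
\caption{The factor that replaces $T$ in \eqref{calib} for the last iterate under smooth, strongly convex losses. The last two columns hold for small stepsizes (Definition~\ref{def:class}), $\epsilon\le1$ and $e^{-cd}\le\delta\le c\epsilon^2$. The lower bound is for a worst-case loss and large $d$. Its constants depend on $\Gamma$, the radius and the stepsize bound.}\label{tab}
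\begin{tabular}{cccc}
\toprule
Any manifold \cite{han}&$\sR^d$ \cite{bok}&$\sH^d$, $\Gamma<1$ (Theorem \ref{thm:upper})&$\sH^d$, $\Gamma>1$ (Theorem \ref{thm:lower})\\
\midrule
$O(T)$&$\Theta\big(\min\{T,\frac1{\eta\beta}\}\big)$&$O\big(\frac1{(1-\Gamma)\eta\beta}\big)$&$\Omega(T)$ for $1/c\le T\le e^{cd}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and related work}

\paragraph{Hyperbolic geometry.}
We identify $\sH^d$ with $\sR^d$ through the hyperboloid chart $w\mapsto(\sqrt{1+|w|^2},w)$. The symbols $|\cdot|$, $\ip\cdot\cdot$ and $\nabla$ are Euclidean, while $\|\cdot\|$, $\ip\cdot\cdot_w$, $\grad$ and $\Hess$ are Riemannian. The metric tensor is $(I+ww^\top)^{-1}$, so orthogonal maps are isometries. The matrix
\[
E_w=(I+ww^\top)^{1/2}=I+\frac{ww^\top}{1+\sqrt{1+|w|^2}}
\]
maps $\sR^d$ isometrically onto $T_w\sH^d$, and $\grad G=E_w^2\nabla G$. Moreover,
\begin{equation}\label{geom}
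\Exp_w(v)=\cosh\|v\|\;w+\frac{\sinh\|v\|}{\|v\|}\,v,\qquad
\Hess\,G(v,v)=\nabla^2G(v,v)+\ip{\nabla G}{w}\|v\|^2 .
\end{equation}
The second formula follows from the first by differentiating twice along a geodesic. Throughout, $\gW=\{|w|\le\sinh R\}$ is the ball of radius $R$. The nearest-point projection $\Pi$ onto $\gW$ is $1$-Lipschitz, and it is smooth off $\partial\gW$.

\paragraph{Function class.}
The following conditions imply geodesic Lipschitz continuity, smoothness and strong convexity in the sense of \cite{han}.

\begin{definition}\label{def:class}
A loss is \emph{admissible} with parameters $(\beta,L_0,L_1)$ if every $f(\cdot;z)$ is $C^2$ near $\gW$ and satisfies $\|\grad f\|\le L_0$ and $\beta\preceq\Hess f\preceq L_1$ on $\gW$. The stepsize is \emph{$\alpha$-small} if $\eta L_1\le\alpha$ and $\eta L_0^2\le\alpha\beta$.
\end{definition}

\paragraph{Differential privacy.}
The initial point $w_0\in\gW$ is fixed and public. The last iterate is $(\epsilon,\delta)$-differentially private (DP) if $\sP_D(w_T\in\mathcal A)\le e^\epsilon\sP_{D'}(w_T\in\mathcal A)+\delta$ for all measurable $\mathcal A$ and all neighbouring datasets $D\sim D'$, meaning datasets that differ in one sample.

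\paragraph{Gaussian inequalities.}
Let $\Phi$ be the standard normal distribution function, and write $\|X\|_{L^k}=(\sE\|X\|^k)^{1/k}$. Besides standard Gaussian concentration, we use two facts. If $Y$ is an $L$-Lipschitz function of a standard Gaussian vector, then \cite{borell}
\begin{equation}\label{iso}
\sP(Y\le y)\ge\Phi(\xi)\quad\Longrightarrow\quad\sP(Y\le y+L\mu)\ge\Phi(\xi+\mu)\quad\text{for all }\mu\ge0.
\end{equation}
If the $g_t$ are independent standard Gaussian vectors and $\phi_t$ depends only on $g_0,\dots,g_{t-1}$, then
\begin{equation}\label{bdg}
\Big\|\sum_t\ip{g_t}{\phi_t}\Big\|_{L^k}\le2\sqrt k\,\Big(\sum_t\|\phi_t\|_{L^k}^2\Big)^{1/2}\qquad(k\ge2).
\end{equation}
This is the Burkholder--Davis--Gundy inequality with the constant of \cite{carlen}, applied to a piecewise constant integrand and followed by Minkowski's inequality.

\paragraph{Privacy of the last iterate.}
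For smooth convex losses in $\sR^d$, bounds that do not grow with $T$ are known under strong convexity \cite{chourasia} and on bounded domains \cite{at}. The exact strongly convex bound is in \cite{bok}. Weaker convergent bounds hold on bounded domains without convexity \cite{asoodeh,chien}. The closest lower bound is due to Annamalai \cite{annamalai}, who makes composition tight by storing a running test statistic in the digits of the iterate; see also \cite{cebere}. That loss is nonconvex and has a discontinuous gradient. We also store a running statistic in the iterate, but under the assumptions that rule this out in $\sR^d$.

\paragraph{Privacy on manifolds.}
Output perturbation on manifolds was studied in \cite{reimherr}. The closest positive result is that of Chang, Jiang, Mostajeran and Hu \cite{chang}, who start a continuous-time diffusion at a sensitive statistic and bound its privacy loss through curvature. There the data enter through the starting point, whereas in \eqref{alg} they enter at every discrete step. Up to replacing $d$ by $d-1$, our condition $\Gamma<1$ is the Bakry--\'Emery criterion \cite{bakry} $\Hess F+\frac{\eta\sigma^2}2\mathrm{Ric}\succ0$ for the diffusion that \eqref{alg} discretizes. It is therefore a natural sufficient condition. We know of no earlier last-iterate analysis of \eqref{alg} on a curved space, and of no earlier result showing that the criterion is needed for privacy amplification by iteration.

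\section{Tangent space Gaussian steps on hyperbolic space}\label{sec:tools}

This section describes one step of \eqref{alg}. The first two lemmas serve the upper bound and the third serves the lower bound. Proofs are in the appendix. We write $\tau=\eta\sigma$.

\begin{lemma}[Expansion]\label{lem:jacobi}
Let $w$ move with velocity $e$, and let $v\in T_w\sH^d$ move with covariant velocity $\dot v$. Then $\Exp_w(v)$ moves with speed at most $\|e+\dot v\|+(\cosh\|v\|-1)(\|e\|+\|\dot v\|)$.
\end{lemma}

\begin{lemma}[Score bound]\label{lem:score}
Let $Z=\Exp_w(\bar v+\tau g)$ with $g$ a standard tangent Gaussian. Let $\mathcal S$ be the derivative of the log-density of $Z$, evaluated at $Z$, when $w$ moves with velocity $e$ and $\bar v$ moves with covariant velocity $e'$. If $k\ge2$ and $\|\bar v\|+\tau\sqrt{d+4k}\le1$, then $\|\mathcal S\|_{L^k}\le C\sqrt k\,(\|e\|+\|e'\|)/\tau$ for an absolute constant $C$.
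\end{lemma}

In high dimension, most of the noise acts on a few macroscopic coordinates as a deterministic force. To describe this force, split
\[
w=(u,x,y_1,y_2)\in\sC^m\times\sC\times\sR^{d_1}\times\sR^{d_2}=\sR^d,\qquad|d_1-d_2|\le1,
\]
and put $q=q(w)=(u,x,a,b)\in\sR^{2m+4}$, where $a=|y_1|$ and $b=|y_2|$. Suppose that $\eta F_D$ depends only on $q$, and let $p$ be its Euclidean gradient in $q$.

For $a,b>0$, identify $\sR^{2m+4}$ with the span of the first two blocks and the vectors $y_1,y_2$. The matrix $E_w$ preserves this span and is the identity on its complement. Write the tangent noise as $E_w\tau g$ with $g\sim\mathcal N(0,I_d)$. Let $\zeta_0$ be the component of $\tau g$ in the span, and let $\zeta_1,\zeta_2$ be the lengths of its remaining components in $\sR^{d_1}$ and $\sR^{d_2}$. The law of $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ does not depend on $w$. By \eqref{geom}, one step without projection sends $q$ to
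\begin{equation}\label{psi}
\Psi(q,p,\zeta)=\Big(\hat u,\ \hat x,\ \sqrt{\hat a^2+S^2\zeta_1^2},\ \sqrt{\hat b^2+S^2\zeta_2^2}\Big),
\end{equation}
where
\[
v=\zeta_0-E_qp,\quad\ell^2=|v|^2+\zeta_1^2+\zeta_2^2,\quad S=\frac{\sinh\ell}\ell,\quad(\hat u,\hat x,\hat a,\hat b)=\hat q=\cosh\ell\;q+SE_qv .
\]
When $m\ll d$, the vector $\zeta$ concentrates near $\zeta_*=(0,\rho,\rho)$, where $\rho=\tau\sqrt{d/2}$. Note that $\Gamma=\rho^2/(\eta\beta)$.

We call a map \emph{uniformly smooth} if its derivatives of each order are bounded in operator norm independently of $m$ and $d$. The next lemma describes the gradient needed to move from $q$ to $q'$ against the noise.

\begin{lemma}[The force of the noise is not conservative]\label{lem:curl}
Fix $r\in(0,1/4]$ and let $|q|<4r$ and $a,b>r/2$. If $\rho$ and $|q'-q|$ are small enough in terms of $r$, then $\Psi(q,p,\zeta_*)=q'$ has a unique small solution $p=P(q,q')$. It is uniformly smooth in $(q,q',\rho^2)$, and the following hold with constants depending only on $r$.
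\begin{enumerate}
\item[(a)] $\partial_{q'}P(q,q)=-(I+qq^\top)^{-1}+O(\rho^2)$.
\item[(b)] If $K$ is skew-symmetric, acts only on $(u,x)$, and $\ip{q'}{Kq}=0$, then $\ip{P(q,q')}{Kq}=0$.
\item[(c)] $P(q,q)=(0,0,A_1(a,b),A_2(a,b))$, where $A_1=\frac{\rho^2}{2a}+O(\rho^4)$, $A_2=\frac{\rho^2}{2b}+O(\rho^4)$, and
\[
\partial_aA_2-\partial_bA_1=\frac{\rho^6\,(a^2-b^2)}{24\,a^3b^3}+O(\rho^8).
\]
\end{enumerate}
\end{lemma}

\begin{remark}
In Euclidean space the same calculation gives $A_1=a-\sqrt{a^2-\rho^2}$ and $A_2=b-\sqrt{b^2-\rho^2}$, which have zero curl. In $\sH^d$ the noise does net work around a small loop in the $(a,b)$-plane, so it can drive a periodic motion.
\end{remark}

\section{Last-iterate privacy of Riemannian gradient descent}\label{sec:main}

\subsection{Privacy guarantee below the threshold}

\begin{theorem}[Amplification for $\Gamma<1$]\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Suppose that the loss is admissible, $\Gamma<1$, and the stepsize is $c(1-\Gamma)^2$-small. Let $0<\epsilon\le1$ and $0<\delta\le1/3$ with $\log(1/\delta)\le c(1-\Gamma)d/\Gamma$. If
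\[
\sigma^2\ \ge\ \frac{C}{(1-\Gamma)\eta\beta}\cdot\frac{L_0^2\log(1/\delta)}{n^2\epsilon^2},
\]
then $w_T$ is $(\epsilon,\delta)$-DP for every $T\ge1$.
\end{theorem}

The gradient contracts an infinitesimal displacement by the factor $1-\eta\beta$, and the noise expands it by about $1+d\tau^2/2=1+\Gamma\eta\beta$. The displacement caused by one sample therefore stays bounded, and we cancel it during the last steps by shifting the noise. This is a discrete form of the Bismut--Elworthy--Li argument \cite{elworthy}. It is closely related to the couplings of \cite{atw} and the shifts of \cite{fmtt,at,bok}.

\subsection{Lower bound above the threshold}

\begin{theorem}[No amplification for $\Gamma>1$]\label{thm:lower}
For every $\Gamma>1$, $R>0$ and $\alpha\in(0,1]$, there are constants $c,\rho,C_1>0$ with the following property. Let $d\ge1/c$ and $\eta>0$, and set
\[
\sigma=\frac\rho\eta\sqrt{\frac2d},\qquad\beta=\frac{\rho^2}{\Gamma\eta},\qquad L_0=\frac{C_1\rho^2}\eta,\qquad L_1=\frac\alpha\eta .
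\]
Then the noise ratio is $\Gamma$ and the stepsize is $\alpha$-small. There are an admissible loss with samples $z\in\{0,1\}$ and an initial point such that the following hold for all $n\ge1$ and all $1/c\le T\le e^{cd}$.
\begin{enumerate}
\item[(i)] Let $\mu=cL_0\sqrt T/(n\sigma)$. For every $\xi\in\sR$, there are datasets $D\sim D'$ and a set $\mathcal A$ with
\[
\sP_D(w_T\in\mathcal A)\ge\Phi(\xi+\mu)-e^{-cd},\qquad\sP_{D'}(w_T\in\mathcal A)\le\Phi(\xi)+e^{-cd}.
\]
\item[(ii)] If $w_T$ is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $e^{-cd}\le\delta\le c\epsilon^2$, then
$\displaystyle\sigma^2\ge c^3\,\frac{TL_0^2\log(1/\delta)}{n^2\epsilon^2}$.
\end{enumerate}
Both conclusions also hold if the projection is omitted from \eqref{alg}, as in \cite[Algorithm 1]{han}.
\end{theorem}

The whole trajectory satisfies Gaussian differential privacy with parameter $2L_0\sqrt T/(n\sigma)$ by composition \cite{drs}. Part (i) says that the last iterate alone attains a constant fraction of this parameter, up to an additive error $e^{-cd}$ in the probabilities.

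The construction starts from a quadratic in $(y_1,y_2)$. The noise keeps the iterates away from its zero set, in a region where \eqref{geom} makes it strongly convex in every direction. Yet it exerts no force on $(u,x)$, so we can add any $C^2$-small landscape in these variables. We choose one in which the force of Lemma~\ref{lem:curl} spins a \emph{wheel} $x$, and the wheel turns a \emph{dial} $u$ along a closed curve of exponential length. The data change the radius of the wheel and hence the speed of the dial. The final position of the dial thus accumulates the influence of the data over all $T$ steps.

Two ingredients are borrowed. The wheel turns the dial by the zero-angular-momentum effect familiar from the falling cat \cite{montgomery}, and the long curve is a random Fourier feature map \cite{rahimi}.

\begin{remark}[The horizon $e^{cd}$ is optimal up to $c$]
Fix $R$ and $\rho$, and let $\eta L_0\le1$. By the density formula \eqref{density} and the bound $\mathrm{vol}(\gW)\ge(2R/\sqrt d)^d$, every transition of \eqref{alg} dominates $e^{-Cd}$ times the uniform law on $\gW$. For $T\ge T_*=\lceil e^{Cd}\log(1/\delta)\rceil$, the laws of $w_T$ and $w_{T_*}$ are therefore within $\delta$ in total variation. So the privacy loss of the projected method stops growing at $T_*$, as in the Euclidean argument of \cite{asoodeh}.
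\end{remark}

\section{Applications}\label{sec:app}

\subsection{More noise can destroy privacy}

\begin{corollary}
Fix $\gamma\in(0,1)$ and $R>0$. For all large $d$, there are an admissible loss, an initial point, a stepsize, and noise levels with $\sigma_+^2/\sigma_-^2=(1+\gamma)/(1-\gamma)$ such that, for $n=d$ and $T=n^2$:
\begin{itemize}
\item with noise $\sigma_-$, the last iterate is $(O(d^{-1/4}),e^{-\sqrt d})$-DP;
\item with noise $\sigma_+$, the last iterates on some pair of neighbouring datasets have total variation distance $1-e^{-\Omega(d)}$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\Gamma=1+\gamma$ and $\alpha=c\gamma^2$, where $c$ is the constant of Theorem~\ref{thm:upper}. Call the resulting noise level $\sigma_+$. Then $L_0/\sigma_\pm=\Theta(\sqrt d)$ and $\eta\beta=\Theta(1)$. The second claim is part (i) with $\mu=\Theta(\sqrt d)$ and $\xi=-\mu/2$. The level $\sigma_-$ has noise ratio $1-\gamma$, so the first claim follows from Theorem~\ref{thm:upper}.
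\end{proof}

\subsection{Fr\'echet mean computation over hyperbolic space}

Let $f(w;z)=\frac12\mathrm{dist}^2(w,z)$ with $z\in\gW$, and let $D_\gW=2R$. This loss is admissible with $\beta=1$, $L_0=D_\gW$ and $L_1=\varsigma=D_\gW\coth D_\gW$. For $\epsilon\le1$, $\delta\le1/3$ and suitable absolute constants, take
\[
\eta\le\frac{c'}{1+D_\gW^2},\qquad\sigma^2=\frac{2CD_\gW^2\log(1/\delta)}{\eta n^2\epsilon^2},\qquad n\epsilon\ge C'D_\gW\sqrt{(d+\log(1/\delta))\log(1/\delta)} .
\]
Then $\Gamma=CdD_\gW^2\log(1/\delta)/(n\epsilon)^2\le1/2$, and all hypotheses of Theorem~\ref{thm:upper} hold. At these sample sizes, the method can run for any number of steps with a fixed noise level, and its last iterate is $(\epsilon,\delta)$-DP.

\section{Concluding remarks}

For smooth, geodesically strongly convex losses on hyperbolic space, the factor $T$ in the privacy guarantee of \cite{han} can be removed below $\Gamma=1$. Above $\Gamma=1$ it is necessary in the worst case for exponentially many steps, even on domains whose curvature constant $\varsigma$ is arbitrarily close to $1$.

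The results concern the privacy accounting of \eqref{alg} with full gradients and a small constant stepsize. They are not lower bounds on the excess risk of other algorithms. The hard instance has $d\sigma^2=\Theta(L_0^2)$, and its constant $c$ is very small, so it limits general theorems and does not describe typical losses. We leave open the case $\Gamma=1$, subsampled gradients, and the threshold for positive definite matrices.

\appendix
\section{Proofs}

\subsection{Proofs from Section \ref{sec:tools}}

\begin{proof}[Proof of Lemma \ref{lem:jacobi}]
The velocity is $J(1)$, where $J$ is the Jacobi field along $t\mapsto\Exp_w(tv)$ with $J(0)=e$ and $J'(0)=\dot v$. Put $\ell=\|v\|$ and use a parallel frame. The component of $J(1)$ along $v$ is that of $e+\dot v$. Its orthogonal component is that of $\cosh\ell\;e+\frac{\sinh\ell}\ell\dot v$. The claim follows from $1\le\frac{\sinh\ell}\ell\le\cosh\ell$.
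\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
With $v=\Exp_w^{-1}(Z)$ and $\ell=\|v\|$, the density of $Z$ with respect to volume is
\begin{equation}\label{density}
(2\pi\tau^2)^{-d/2}\exp\Big(-\frac{\|v-\bar v\|^2}{2\tau^2}\Big)\Big(\frac\ell{\sinh\ell}\Big)^{d-1}.
\end{equation}
Let $\varphi=(\ell\coth\ell-1)/\ell^2\in(0,1/3]$. For fixed $Z$, the formula for the Hessian of the squared distance gives $\dot v=-e-\varphi\,(\ell^2e-\ip ve_wv)$, and $\dot\ell=-\ip ve_w/\ell$. Differentiating the logarithm of \eqref{density} and substituting $v=\bar v+\tau g$ yields
\[
\mathcal S=\frac{\ip g{e+e'}_w}\tau+\frac\varphi\tau\Big(\ell^2\ip ge_w-\ip ve_w\ip{\bar v}g_w\Big)-\varphi\,\ip ve_w\big(\|g\|^2-d+1\big).
\]
Since $\|g\|_{L^j}\le\sqrt{d+j}$, the hypothesis gives $\|\ell\|_{L^{4k}}\le1$. A standard normal variable has $L^{2k}$ norm at most $\sqrt{2k}$. The variable $\|g\|^2-d+1$ has $L^{2k}$ norm $O(\sqrt{kd}+k)$, which is $O(\sqrt k/\tau)$ by the hypothesis. Now use $|\ip ve_w|\le\ell\|e\|$ and apply H\"older's inequality to each product.
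\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curl}]
The functions $\cosh\ell$ and $S$ are entire in $\ell^2$. So $\Psi$ is built from inner products and smooth scalar functions, and it is uniformly smooth for small $p$ and $\zeta$. Likewise, $\Psi(q,p,\zeta_*)$ is uniformly smooth in $(q,p,\rho^2)$. Also,
\begin{equation}\label{lin}
\Psi(q,0,0)=q,\qquad\partial_p\Psi(q,0,0)=-(I+qq^\top).
\end{equation}
The implicit function theorem, whose estimates involve only operator norms, gives $P$ and (a). It also gives $P(q,q)=O(\rho^2)$.

For $\zeta=\zeta_*$ we have
\[
\hat q=\Lambda q-Sp,\qquad\Lambda=\cosh\ell-S\ip qp,\qquad\ell^2=|p|^2+\ip qp^2+2\rho^2.
\]
Hence $\ip{q'}{Kq}=\ip{\hat q}{Kq}=-S\ip p{Kq}$, which proves (b).

For (c), expanding $|\Psi|^2=|\hat q|^2+2S^2\rho^2$ gives $1+|\Psi|^2=\Lambda^2(1+|q|^2)$. As $\Lambda>0$, the equation $\Psi=q$ forces $\Lambda=1$. It then gives $p=(0,0,A_1,A_2)$ with
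\[
A_1=\phi(a,S),\qquad A_2=\phi(b,S),\qquad\phi(a,S)=\frac{a-\sqrt{a^2-S^2\rho^2}}S=\frac{S\rho^2}{2a}+O(\rho^4).
\]
For such $p$, the numbers $\ell,\Lambda,\hat a,\hat b$ do not involve $(u,x)$. By uniqueness, $A_1$ and $A_2$ depend only on $(a,b)$. Since $S=1+O(\rho^2)$, we obtain the stated expansions of $A_1,A_2$, and then
\[
\ell^2=2\rho^2+\frac{\rho^4}4\Big(\frac1{a^2}+\frac1{b^2}\Big)+\rho^4+O(\rho^6).
\]
These are Taylor expansions in $\rho^2$ of jointly smooth functions, so they may be differentiated in the other variables. From $dS/d(\ell^2)=1/6+O(\rho^2)$ we get $\partial_aS=-\rho^4/(12a^3)+O(\rho^6)$ and $\partial_bS=-\rho^4/(12b^3)+O(\rho^6)$. Therefore
\[
\partial_aA_2-\partial_bA_1=\partial_S\phi(b,S)\,\partial_aS-\partial_S\phi(a,S)\,\partial_bS=\frac{\rho^6}{24}\Big(\frac1{ab^3}-\frac1{a^3b}\Big)+O(\rho^8).\qedhere
\]
\end{proof}

\subsection{Proofs from Section \ref{sec:main}}

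\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $D\sim D'$ and a set $\mathcal A$. Run \eqref{alg} on $F_\lambda=(1-\lambda)F_{D'}+\lambda F_D$ for $\lambda\in[0,1]$. We bound the derivative of $\mathsf p(\lambda)=\sP(w_T\in\mathcal A)$. Put
\[
\gamma=1-\Gamma,\quad y=\eta\beta,\quad k=\log(3/\delta)\ge2,\quad\Delta=2\eta L_0/n,\quad T_0=\lceil2/(\gamma y)\rceil.
\]
Let $H_t=\Hess F_\lambda(w_t)$ and $\Delta_t=-\eta\,\grad(F_D-F_{D'})(w_t)$, so that $\|\Delta_t\|\le\Delta$.

\emph{Step 1: the expansion factor.}
The hypotheses give
\[
y\le c\gamma^2,\qquad\eta L_0\le\gamma\sqrt{cy},\qquad d\tau^2=2\Gamma y,\qquad k\tau^2\le4c\gamma y.
\]
The step length satisfies $\ell_t\le\eta L_0+\tau\|g_t\|$. So, conditionally on the past,
\begin{align*}
\tfrac12\|\ell_t\|_{L^{4k}}^2&\le\tfrac12\big(\eta L_0+\tau\sqrt{d+4k}\big)^2\le y\big(\Gamma+O(\sqrt c\,\gamma)\big),\\
\|e^{\ell_t}\|_{L^{2k}}&\le\exp(\eta L_0+\tau\sqrt d+k\tau^2)\le1+O(\sqrt c\,\gamma),
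\end{align*}
where the second line uses Gaussian concentration. In particular, Lemma~\ref{lem:score} applies when $c$ is small. Since $\cosh\ell-1\le\frac12\ell^2e^\ell$, the conditional $L^k$ norm of $\cosh\ell_t-1$ is at most a number $\chi$ with
\begin{equation}\label{chi}
(1+\eta L_1)\chi\le(1-\gamma/2)y,\qquad y+\chi\le1/2 .
\end{equation}

\emph{Step 2: a derivative formula.}
Let $V_t(w,\lambda)=\sP(w_T\in\mathcal A\mid w_t=w)$. By \eqref{density} and backward induction, $V_t$ is $C^1$ near $\gW\times[0,1]$ for $t<T$. Let $\phi_t\in T_{w_t}\sH^d$ be vectors determined by the past, to be chosen in Step 3.

Set $e_0=0$. For $t\le T-2$, let $e_{t+1}$ be the velocity of $w_{t+1}$ under the following variation: $w_t$ moves with velocity $e_t$, the parameter $\lambda$ moves with velocity $1$, the vector $g_t$ is parallel transported, and the step is shifted with additional velocity $\phi_t$. The covariant velocity of the step is then
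\[
\dot v_t=-\eta H_te_t+\Delta_t+\phi_t.
\]
The vector $e_{t+1}$ exists almost surely, because the point before projection lies on $\partial\gW$ with probability zero.

Put $N_t=\partial_\lambda V_t(w_t,\lambda)+\ip{\grad V_t(w_t,\lambda)}{e_t}_{w_t}$, and let $\sE_t$ denote expectation over $g_t$. We differentiate $\sE_tV_{t+1}(w_{t+1},\lambda)$ along the variation in two ways. Differentiating inside the expectation gives $\sE_tN_{t+1}$; this is valid because the difference quotients are bounded by a multiple of $e^{\tau\|g_t\|}$. Alternatively, the motion of $(w_t,\lambda)$ contributes $N_t$, and the shift of the Gaussian mean contributes its score. Thus
\[
\sE_tN_{t+1}=N_t+\tau^{-1}\,\sE_t\big[V_{t+1}(w_{t+1},\lambda)\ip{g_t}{\phi_t}_{w_t}\big].
\]
At the last step, $N_{T-1}=\sE_{T-1}[\mathbf 1_{\mathcal A}(w_T)\,\mathcal S]$. Here $\mathcal S$ is the score of Lemma~\ref{lem:score} for $e=e_{T-1}$ and $e'=-\eta H_{T-1}e_{T-1}+\Delta_{T-1}$. Since $N_0=\mathsf p'(\lambda)$, summing over $t$ and using the Markov property gives
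\begin{equation}\label{bel}
\mathsf p'(\lambda)=\sE[\mathbf 1_{\mathcal A}(w_T)\,W],\qquad W=\mathcal S-\frac1\tau\sum_{t\le T-2}\ip{g_t}{\phi_t}_{w_t}.
\end{equation}

\emph{Step 3: the shifts.}
For $t<T-T_0$ take $\phi_t=0$. We have $\|I-\eta H_t\|\le1-y$, and $\Pi$ is $1$-Lipschitz. So Lemma~\ref{lem:jacobi} and \eqref{chi} give
\[
\|e_{t+1}\|_{L^k}\le\big(1-y+(1+\eta L_1)\chi\big)\|e_t\|_{L^k}+(1+\chi)\Delta\le(1-\gamma y/2)\|e_t\|_{L^k}+2\Delta.
\]
Hence $\|e_t\|_{L^k}\le2\Delta T_0$ for $t\le T-T_0$.

For $\max\{0,T-T_0\}\le t\le T-2$, take $\theta_t=2/(T-t)\le1$ and $\phi_t=-\Delta_t-\theta_t(I-\eta H_t)e_t$. Then $e_t+\dot v_t=(1-\theta_t)(I-\eta H_t)e_t$ and $\|\dot v_t\|\le(\eta L_1+\theta_t)\|e_t\|$, so
\[
\|e_{t+1}\|_{L^k}\le\big((1-\theta_t)(1-y)+(1+\eta L_1+\theta_t)\chi\big)\|e_t\|_{L^k}\le\Big(1-\frac1{T-t}\Big)\|e_t\|_{L^k}.
\]
By induction, $\|e_t\|_{L^k}\le2\Delta(T-t)$ in this range and at $t=T-1$. Consequently $\|\phi_t\|_{L^k}\le5\Delta$ and $\|e_{T-1}\|_{L^k}\le2\Delta$.

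\emph{Step 4: conclusion.}
By \eqref{bdg} and Lemma~\ref{lem:score}, $\|W\|_{L^k}=O(\sqrt{kT_0}\,\Delta/\tau)$. The assumption on $\sigma^2$ makes this at most $\epsilon/3$. H\"older's inequality in \eqref{bel} gives $|\mathsf p'|\le\frac\epsilon3\mathsf p^{1-1/k}$, which is at most $\epsilon\,\mathsf p$ whenever $\mathsf p\ge\delta/3$. So $\log\max\{\mathsf p,\delta/3\}$ is $\epsilon$-Lipschitz in $\lambda$, and $\mathsf p(1)\le e^\epsilon\mathsf p(0)+\delta$.
\end{proof}

The lower bound needs a long closed curve that does not come close to itself.

\begin{lemma}[The dial]\label{lem:dial}
There is an absolute constant $c_1>0$ such that, for all large $m$, there are an integer $M\ge e^{c_1m}$ and numbers $\Omega_1,\dots,\Omega_m\in[\frac12,1]\cap\frac1M\mathbb Z$ for which the curve $U(\theta)=m^{-1/2}(e^{\mathrm i\Omega_j\theta})_{j\le m}$ satisfies
\[
|U(\theta)-U(0)|\ge c_1\min\{|\theta|,1\}\qquad\text{for }|\theta|\le\pi M.
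\]
\end{lemma}

\begin{proof}
Let $M=2\lceil e^{c_1m}\rceil$, and draw the $\Omega_j$ independently and uniformly from $(\frac12,1]\cap\frac1M\mathbb Z$. For $|\theta|\le\pi$ we always have $|e^{\mathrm i\Omega_j\theta}-1|\ge|\theta|/\pi$. For $\pi\le\theta\le\pi M$ and large $M$,
\[
|\sE e^{\mathrm i\Omega_j\theta}|=\frac{|\sin(\theta/4)|}{(M/2)\sin(\theta/2M)}\le0.91.
\]
Indeed, the ratio is at most $2\pi/\theta\le1/2$ for $\theta\ge4\pi$, and on $[\pi,4\pi]$ it converges uniformly to $\sin(\theta/4)/(\theta/4)<0.901$. Apply Hoeffding's inequality to the $1$-Lipschitz function $\frac1m\sum_j\cos(\Omega_j\theta)$ on a grid of mesh $0.01$. If $c_1$ is small, then with positive probability this function is at most $0.95$ on all of $[\pi,\pi M]$. In that case $|U(\pm\theta)-U(0)|^2\ge0.1$ on this interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We construct $\eta f$, so the value of $\eta$ plays no role. Put $\gamma=(1-1/\Gamma)/8$, and fix $r>0$ with $16r^2\le\gamma$ and $4r\le\sinh R$. We then choose the positive constants
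\[
\lambda_0,\quad\rho,\quad\omega,\quad\iota,\quad r_1,\quad\tilde r-r,\quad r_2,\quad c_3
\]
in this order, each small enough in terms of $\Gamma,R,\alpha,r$ and the earlier ones. Finally we set $m=\lfloor c_3d\rfloor$. All estimates are uniform in $m$, $d$ and the frequencies of Lemma~\ref{lem:dial}, so this order is legitimate. An implied constant in front of a small parameter depends only on the constants that precede that parameter. Let $(a_*,b_*)=(2r,r)$.

\emph{Step 1: symmetry and phase.}
Let $O_\theta$ multiply $u_j$ by $e^{\mathrm i\Omega_j\theta}$ and $x$ by $e^{\mathrm i\theta}$, and fix the other coordinates. These maps form a group of rotations of period $2\pi M$. Let $K$ be its generator. We have $O_\theta U(0)=U(\theta)$, $\ip U{U'}=0$ and $|U'|\ge1/2$, and all derivatives of $U$ have norm at most $1$.

Suppose that $u$ is within $c_2r$ of the curve $rU$, where $c_2\le1/4$ is a small absolute constant. By Lemma~\ref{lem:dial}, the parameters $\theta$ with $|u-rU(\theta)|\le c_2r$ lie in one interval of length $O(c_2)$ modulo $2\pi M$. On that interval, $|u-rU(\theta)|^2$ has second derivative at least $r^2/4$. So the nearest point has a unique parameter $\vartheta(q)\in\sR/2\pi M\mathbb Z$, which we call the \emph{phase}. It is uniformly smooth by the implicit function theorem, and $\vartheta(O_\theta q)=\vartheta(q)+\theta$.

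The map $B(q)=O_{-\vartheta(q)}q$ is invariant under $O_\theta$ and takes values in the hyperplane
\[
\Sigma=\{q:\ip u{U'(0)}=0\}.
\]
Let $\mathcal U$ be the $c_2r/2$-neighbourhood in $\Sigma$ of the circle $\mathcal C=\{(rU(0),x,a_*,b_*):|x|=r\}$. Every $q\in\mathcal U$ satisfies $|q|<3r$, $a,b>r/2$, $B(q)=q$ and $Kq\notin\Sigma$.

A smooth function $h$ with compact support in $\mathcal U$ lifts to the invariant function $h^\sharp=h\circ B$, extended by zero. Through $q(w)$ we also regard $h^\sharp$ as a smooth function on $\sH^d$. The lift has two properties.
\begin{enumerate}
\item[(L1)] If $q\in\mathcal U$, $\ip e{Kq}=0$, and $dh(q)=\ip e\cdot$ on $\Sigma$, then $\nabla h^\sharp(q)=e$. Indeed, both vectors have the same inner products with $\Sigma$ and with $Kq$.
\item[(L2)] If $|\nabla h|\le s_0$ and $-s_1\preceq\nabla^2h\preceq s_2$ with $s_1,s_2\ge0$, then $\|\grad\,h^\sharp\|\le C_0s_0$ and $-C_0(s_0+s_1)\preceq\Hess\,h^\sharp\preceq C_0(s_0+s_2)$. Here $C_0$ depends only on $r$. This follows from the chain rule and \eqref{geom}.
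\end{enumerate}

\emph{Step 2: a strongly convex function that exerts no force on $(u,x)$.}
Define
\[
V(w)=\frac{A_1(a_*,b_*)}{2a_*}|y_1|^2+\frac{A_2(a_*,b_*)}{2b_*}|y_2|^2,\qquad\bar V(w)=\frac{\rho^2}2\big(1-4\gamma+|w|^2\big),
\]
and $G_0=\bar V+\psi(V-\bar V)$. Here $\psi$ is smooth and convex, $\psi(s)=\max\{s,0\}$ for $|s|\ge\gamma\rho^2/2$, and $\psi''=O(\rho^{-2})$. By \eqref{geom}, $\Hess\,V\succeq2V$ and $\Hess\,\bar V\succeq\rho^2$. Wherever $\psi'>0$ we have $2V\ge(1-5\gamma)\rho^2$. Hence
\[
\Hess\,G_0\succeq\psi'\,\Hess\,V+(1-\psi')\,\Hess\,\bar V\succeq(1-5\gamma)\rho^2 .
\]
The gradient and Hessian of $G_0$ are $O(\rho^2)$ on $\gW$.

On $\mathcal C$ we have $2V=\rho^2+O(\rho^4)$ by Lemma~\ref{lem:curl}(c), while $2\bar V\le(1-3\gamma)\rho^2$. So $G_0=V$ on a neighbourhood of $\mathcal C$ of fixed width, and
\begin{equation}\label{rest}
\nabla G_0(q)=P(q,q)\qquad\text{for }q\in\mathcal C.
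\end{equation}

\emph{Step 3: an orbit that turns the dial.}
For small $\kappa,\omega\ge0$, consider the loop
\[
q(s)=\big(rU(0),\ re^{-\mathrm is},\ a_*+\kappa\cos s,\ b_*+\kappa\sin s\big)\in\mathcal U,\qquad s\in\sR/2\pi\mathbb Z .
\]
We want one step to send $q(s)$ to $q^+(s)=O_\nu q(s+\omega)$. Let $\nu=\nu(\omega)$ be the small solution of
\begin{equation}\label{horiz}
\frac{r^2}m\sum_j\Omega_j\sin(\Omega_j\nu)=r^2\sin(\omega-\nu).
\end{equation}
It is uniformly smooth in $\omega$, with $\nu(0)=0$ and $\nu'(0)=1/(1+|U'|^2)\le4/5$. Equation \eqref{horiz} says exactly that $\ip{q^+(s)}{Kq(s)}=0$. By Lemma~\ref{lem:curl}(b), the required gradient $p(s)=P(q(s),q^+(s))$ is orthogonal to $Kq(s)$.

For $p(s)$ to be a gradient along the loop, we also need the circulation
\[
\mathcal I(\kappa,\omega)=\int_0^{2\pi}\ip{p(s)}{\dot q(s)}\,ds
\]
to vanish. This function is uniformly smooth, and $\mathcal I(0,0)=0$. Since $a_*>b_*$, Lemma~\ref{lem:curl}(c) and Green's theorem give $\mathcal I(\kappa,0)\ge c_4\kappa^2$ for small $\kappa$, where $c_4=c_4(r,\rho)>0$. At $\kappa=0$ we have $\dot q\perp q$, $|\dot q|=r$ and $\ip{Kq}{\dot q}=-r^2$. So Lemma~\ref{lem:curl}(a) gives
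\[
\partial_\omega\mathcal I(0,0)=-\int_0^{2\pi}\ip{\dot q+\nu'(0)Kq}{\dot q}\,ds+O(\rho^2)=-2\pi r^2(1-\nu'(0))+O(\rho^2)\le-r^2 .
\]
Fix $\omega=2\pi/N$ with $N$ a large integer. Then $\mathcal I(0,\omega)<0$, while $\mathcal I(\omega^{1/3},\omega)\ge c_4\omega^{2/3}-O(\omega)>0$. Choose $\kappa\in(0,\omega^{1/3})$ with $\mathcal I(\kappa,\omega)=0$. This value may depend on the frequencies, but only the bound $\kappa\le\omega^{1/3}$ enters the estimates.

Let $e(s)=p(s)-\nabla G_0(q(s))$. By \eqref{rest}, this expression vanishes identically when $\kappa=\omega=0$. Hence $e$ and its derivatives are $O(\omega^{1/3})$. Moreover $e(s)\perp Kq(s)$, because $G_0$ is invariant, and $\int_0^{2\pi}\ip e{\dot q}\,ds=0$. Fix a uniformly smooth cutoff $\chi$ that depends only on the distance to $\mathcal C$, equals $1$ near $\mathcal C$, and is supported in $\mathcal U$. For $q\in\mathcal U$, put $s=-\arg x$ and
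\[
h_1(q)=\chi(q)\Big(\int_0^s\ip{e(s')}{\dot q(s')}\,ds'+\ip{e(s)}{q-q(s)}\Big).
\]
This is well defined because the circulation of $e$ is zero. Its derivatives are $O(\omega^{1/3})$, and its differential at $q(s)$ is $\ip{e(s)}\cdot$. By (L1), $\nabla(G_0+h_1^\sharp)(q(s))=p(s)$, as required.

\emph{Step 4: making the orbit attracting.}
The points $q_i=q(i\omega)$, $i\in\mathbb Z/N\mathbb Z$, are more than $r\omega/2$ apart. Let $\chi_i:\Sigma\to[0,1]$ be radial cutoffs that equal $1$ within $r\omega/8$ of $q_i$ and vanish beyond $r\omega/4$. Define
\[
h_2(q)=\lambda_0\sum_i\chi_i(q)\Big(\iota\sqrt{\iota^2+|q-q_i|^2}-\iota^2\Big),\qquad G=G_0+h_1^\sharp+h_2^\sharp .
\]
The function in parentheses lies between $0$ and $\iota|q-q_i|$, has gradient of norm at most $\iota$, and has Hessian between $0$ and $I$. Thus $|\nabla h_2|=O(\iota)$ and $-O(\iota)\preceq\nabla^2h_2\preceq\lambda_0+O(\iota)$. Also $\nabla h_2(q_i)=0$ and $\nabla^2h_2(q_i)=\lambda_0I$.

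Consider the map $\Xi(q)=B(\Psi(q,\nabla G(q),\zeta_*))$ on $\Sigma$ near the points $q_i$. By Step 3, $\Xi(q_i)=q_{i+1}$. Let $J:\sR^{2m+4}\to\Sigma$ be the derivative of $B$ at $q_i$. It restricts to the identity on $\Sigma$, and its norm is bounded in terms of $r$. We have
\[
\nabla^2G(q_i)=\lambda_0J^\top J+O(\rho^2)+O(\omega^{1/3}),\qquad\nabla G(q_i)=O(\rho^2)+O(\omega),
\]
and the derivative of $B$ at $q^+(i\omega)$ is $J+O(\omega)$. By \eqref{lin} and the chain rule, the derivative of $\Xi$ at $q_i$ is
\[
I-\lambda_0\,J(I+q_iq_i^\top)J^\top+O(\rho^2)+O(\omega^{1/3}).
\]
The operator $J(I+q_iq_i^\top)J^\top$ on $\Sigma$ is symmetric and bounded in terms of $r$. It is at least $I$, because $\ip{J^\top v}v=|v|^2$ for $v\in\Sigma$. By the order of our choices, the derivative of $\Xi$ at $q_i$ has norm at most $1-\lambda_0/2$. By uniform smoothness, there is $r_1<r\omega/8$ such that the norm is at most $1-\lambda_0/3$ on each closed ball $\mathcal B_i\subset\Sigma$ of radius $r_1$ about $q_i$.

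\emph{Step 5: dependence on the data.}
Take $\tilde r$ slightly larger than $r$. Let $\tilde q_i\in\mathcal B_i$ be $q_i$ with its coordinate $x$ multiplied by $\tilde r/r$. Let $\tilde\nu$ solve \eqref{horiz} with $\tilde r^2$ in place of $r^2$ on the right side. Since $\omega-\nu\ge\omega/6$, implicit differentiation shows that $\tilde\nu-\nu$ lies between two positive constant multiples of $\tilde r-r$.

As in Step 3, the vector
\[
\tilde e_i=P(\tilde q_i,O_{\tilde\nu}\tilde q_{i+1})-\nabla G(\tilde q_i)
\]
is orthogonal to $K\tilde q_i$. It vanishes when $\tilde r=r$, so $\tilde e_i=O(\tilde r-r)$. Define
\[
h_3(q)=\sum_i\chi_i(q)\ip{\tilde e_i}{q-\tilde q_i},\qquad f(w;z)=\frac1\eta\big(G(w)+z\,h_3^\sharp(w)\big),\quad z\in\{0,1\}.
\]

We check admissibility. By (L2) and the order of our choices, each of $h_1^\sharp,h_2^\sharp,h_3^\sharp$ has gradient of norm at most $\rho^2$ and Hessian at least $-\gamma\rho^2$. So, on $\gW$,
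\[
\|\grad(\eta f)\|\le C_1\rho^2,\qquad\frac{\rho^2}\Gamma=(1-8\gamma)\rho^2\preceq\Hess(\eta f)\preceq C_0\lambda_0+O(\rho^2)\preceq\alpha,
\]
where $C_1$ does not depend on $\rho$. For small $\rho$ we also have $\eta L_0^2/\beta=C_1^2\Gamma\rho^2\le\alpha$ and $\eta L_0\le1$.

A dataset with a fraction $\lambda$ of ones has $\eta F_D=G+\lambda h_3^\sharp$. For $q\in\mathcal B_i$ and $|\zeta-\zeta_*|\le r_2$, decompose one step as
\[
\Psi\big(q,\nabla(G+\lambda h_3^\sharp)(q),\zeta\big)=O_{\Theta_\lambda(q,\zeta)}\,\Xi_\lambda(q,\zeta),
\]
where $\Theta_\lambda\in(-1,1)$ is the phase of the left side and $\Xi_\lambda$ is its image under $B$. The map $\Xi_\lambda(\cdot,\zeta)$ differs from $\Xi$ by $O(\tilde r-r)+O(r_2)$ in $C^1$. So, for all $\lambda\in[0,1]$, it maps $\mathcal B_i$ into $\mathcal B_{i+1}$ and is $(1-\lambda_0/4)$-Lipschitz. Both $\Xi_\lambda$ and $\Theta_\lambda$ are Lipschitz in $(q,\zeta)$ on these sets, with a constant that does not depend on $r_2$. By construction and (L1),
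\begin{equation}\label{orbits}
(\Xi_0,\Theta_0)(q_i,\zeta_*)=(q_{i+1},\nu),\qquad(\Xi_1,\Theta_1)(\tilde q_i,\zeta_*)=(\tilde q_{i+1},\tilde\nu).
\end{equation}

\emph{Step 6: the total phase.}
Given $Q_0\in\mathcal B_0$ and inputs $\zeta^{(t)}$ within $r_2$ of $\zeta_*$, define
\[
Q_{t+1}=\Xi_\lambda(Q_t,\zeta^{(t)}),\qquad Y_\lambda=\sum_{t<T}\Theta_\lambda(Q_t,\zeta^{(t)}).
\]
Consider two such runs with the same $\lambda$, the second marked by primes. Summing the geometric series given by the contraction yields
\begin{equation}\label{stab}
|Y_\lambda-Y'_\lambda|\le C_2\Big(|Q_0-Q_0'|+\sum_{t<T}|\zeta^{(t)}-\zeta'^{(t)}|\Big),
\end{equation}
where $C_2$ does not depend on $r_2$. From now on $Q_0=q_0$. Comparing with the two orbits in \eqref{orbits} gives, for all inputs,
\[
Y_0\le T\nu+C_2r_2T,\qquad Y_1\ge T\tilde\nu-C_2r_2T-C_2r_1.
\]
For small $r_2$ and $T\ge1/c$, there is therefore a constant $c_5>0$ with
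\begin{equation}\label{gap}
\inf Y_1-\sup Y_0\ge2c_5T .
\end{equation}

The noise $\zeta$ of Section~\ref{sec:tools} has the law of a fixed $\tau$-Lipschitz function of a standard Gaussian vector in $\sR^d$. Its parts are $\zeta_0\sim\mathcal N(0,\tau^2I_{2m+4})$ and the norms of two Gaussian vectors of dimension $d/2-O(m)$. So $\sE|\zeta-\zeta_*|=O(\tau\sqrt m)=O(\rho\sqrt{c_3})\le r_2/2$, and Gaussian concentration gives
\[
\sP(|\zeta-\zeta_*|>r_2)\le\exp\big(-r_2^2d/(16\rho^2)\big).
\]
Let the inputs $\zeta^{(t)}$ be independent copies of $\zeta$, each clipped to the nearest point of the ball of radius $r_2$ about $\zeta_*$. Clipping is $1$-Lipschitz. By \eqref{stab} and Cauchy--Schwarz, $Y_\lambda$ is a $C_2\tau\sqrt T$-Lipschitz function of a standard Gaussian vector.

Start \eqref{alg} at any $w_0$ with $q(w_0)=q_0$. The objective is invariant under $O_\theta$, and so is the law of $\zeta_0$. Also, $\Psi$ commutes with applying $O_\theta$ to $q$, $p$ and $\zeta_0$ simultaneously. By induction on $t$, we can therefore couple \eqref{alg} with the recursion so that, until an input is first clipped,
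\[
q(w_t)=O_{\theta_t}Q_t,\qquad\theta_t=\sum_{t'<t}\Theta_\lambda(Q_{t'},\zeta^{(t')}).
\]
During this time $|w_t|<3r$, so the projection never acts. If $c$ is small and $T\le e^{cd}$, then $|Y_\lambda|<T\le M$, and the probability that some input is clipped is at most $e^{-cd}$. Outside that event, the phase of $w_T$, read in $(-\pi M,\pi M]$, equals $Y_\lambda$. This holds with or without the projection.

\emph{Step 7: the test.}
Let $D_j$ consist of $j$ ones followed by $n-j$ zeros, so that $D_j\sim D_{j+1}$. Fix $\xi$, and let
\[
\mathsf y_j=\min\{y:\sP(Y_{j/n}\le y)\ge\Phi(\xi)\}.
\]
By \eqref{gap}, $\mathsf y_n-\mathsf y_0\ge2c_5T$. So some $j$ has $\mathsf y_{j+1}-\mathsf y_j\ge2c_5T/n$. Put $y=\mathsf y_j+c_5T/n$. Since $y<\mathsf y_{j+1}$, we have $\sP(Y_{(j+1)/n}\le y)<\Phi(\xi)$. On the other hand, \eqref{iso} gives
\[
\sP(Y_{j/n}\le y)\ge\Phi\Big(\xi+\frac{c_5\sqrt T}{C_2\,n\eta\sigma}\Big)\ge\Phi(\xi+\mu),
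\]
where we used $1/\eta\ge L_0$ and $c\le c_5/C_2$. Let $\mathcal A$ be the set of points whose phase is defined and is at most $y$ when read in $(-\pi M,\pi M]$. With $D=D_j$ and $D'=D_{j+1}$, Step 6 gives (i).

For (ii), part (i) and $\delta\ge e^{-cd}$ give $\Phi(\xi+\mu)\le e^\epsilon\Phi(\xi)+5\delta$ for every $\xi$. Choose $\xi$ with $\Phi(\xi)=5\delta/\epsilon\le5\sqrt{c\delta}$. For small $c$, we have $\xi\le-3$ and $\xi^2\ge c_6\log(1/\delta)$ with an absolute constant $c_6>0$. Moreover,
\[
\Phi(\xi+\mu)\le(e^\epsilon+\epsilon)\Phi(\xi)\le e^{2\epsilon}\Phi(\xi).
\]
Since $(\log\Phi)'(s)\ge|s|$ for $s<0$, it follows that $\frac{|\xi|}2\min\{\mu,\frac{|\xi|}2\}\le2\epsilon$. As $\xi^2/4>2\ge2\epsilon$, the minimum is $\mu$. Thus $\mu^2\le16\epsilon^2/(c_6\log(1/\delta))$, which gives (ii) once $c\le c_6/16$.
\end{proof}

\end{document}
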